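# Selection Bias That No Kernel Can Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which classes of binary losses some kernel lets kernel mean matching (KMM) correct every covariate shift with bounded density ratio. For each countable class of VC dimension one, an explicit kernel makes KMM, run without its normalization constraint, estimate all risk differences at the parametric rate. The losses need not lie in a ball of the kernel's Hilbert space. We then construct a class of VC dimension two on which every kernel fixed before sampling fails. At any sample size there is a shift with density ratio at most two under which, with probability almost one half, the least-norm KMM weights do not rank a perfect classifier above one that is always wrong. The same holds for every semialgebraic function of pairwise similarities. The true importance weights attain the parametric rate on this class.

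## 1 Introduction

A standard response to sample selection bias is to reweight the training data. We are given independent iid samples $x_1,\dots,x_m$ from a training distribution $\Pr$ and $x'_1,\dots,x'_{m'}$ from a test distribution $\Pr'$ on a domain $\mathcal X$. We seek weights for which training losses imitate test losses. Huang, Smola, Gretton, Borgwardt and Schölkopf [9] obtain them by matching means in a reproducing kernel Hilbert space (RKHS). When $\Pr'\le B\Pr$, their risk estimates have error $O(B/\sqrt m+1/\sqrt{m'})$, provided that the losses lie in a ball of the RKHS of a bounded kernel.

The true importance weights need no such proviso, since finite VC dimension gives them the same rate. The same holds for weights that directly minimize the discrepancy over the loss class [12]. The kernel is ours to choose, so one may hope that a well chosen kernel does as well. Two examples show that the question is not merely whether the losses embed in an RKHS.

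1. Thresholds on the line lie in no RKHS ball of a bounded kernel [7]. Nevertheless KMM can handle them, as we will see.
2. Lines in finite projective planes have VC dimension two and admit no embeddings as halfspaces of bounded dimension [3]. Yet two points determine a line, so a table of pairwise values can reveal the whole class on a sample.

In this paper we find the VC dimension at which the hope fails. A suitable kernel exists for every countable class of VC dimension one, if the normalization constraint is dropped and risks are compared through their differences (Theorem 2). For one class of VC dimension two, no kernel chosen before sampling gives uniform consistency (Theorem 9). The kernel may depend on the class and the sample sizes, may be random, and need satisfy no condition of continuity, boundedness or finite precision. In VC dimension three, a domain of size polynomial in the sample sizes suffices (Corollary 10).

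Yu and Szepesvári [16] extended the upper bound of [9] to functions that are well approximated in the RKHS; see [2] for a recent account. The hardness results of [5] exploit unknown labels, whereas our labels are constant. The closest negative results concern embeddings. Ben-David, Eiron and Simon [4] used sign-pattern counting to find VC classes without good embeddings, and we borrow this method. Alon, Moran and Yehudayoff [3] showed that sign rank is bounded in VC dimension one and unbounded in dimension two. As the examples indicate, such results do not settle what an algorithm can do with a kernel matrix. Kamath, Montasser and Srebro [10] do bound the sample size of kernel learners from below. Their bound is finite for each VC class and accuracy, so it cannot show failure at all sample sizes.

**Key Assumption:** Labels are a fixed function of $x$, so the 0–1 losses of the classifiers form a class $\mathcal G$ of measurable functions $\mathcal X\to\{0,1\}$. We identify these with sets. Moreover, $\Pr'\le B\Pr$ for some finite $B$.

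## 2 Pairwise Reweighting

### 2.1 Mean matching

For a kernel $k$ with feature map $\Phi$, a cap $B\ge1$ and a tolerance $\epsilon\ge0$, KMM solves

$$
\min_\beta\Big\|\frac1m\sum_{i=1}^m\beta_i\Phi(x_i)-\frac1{m'}\sum_{j=1}^{m'}\Phi(x'_j)\Big\|^2
\quad\text{subject to}\quad \beta_i\in[0,B],\ \ \Big|\frac1m\sum_i\beta_i-1\Big|\le\epsilon. \tag{1}
$$

Taking $\epsilon=B$ drops the normalization constraint, as is done in [16]. Write

$$
R_\beta[g]=\frac1m\sum_i\beta_ig(x_i),\qquad R'[g]=\mathbf E_{\Pr'}g,\qquad
\Delta(\beta)=\sup_{g,g'\in\mathcal G}\big|R_\beta[g-g']-R'[g-g']\big|.
$$

Every minimizer of $R_\beta$ over $\mathcal G$ has excess test risk at most $\Delta(\beta)$.

### 2.2 General rules

Our lower bound uses little about (1). Fix $m,m'$. A *pairwise rule* with $n$ similarities is a map $F:\mathbb R^{n(m+m')^2}\to\mathbb R^m$ whose graph is semialgebraic over $\mathbb Q$. Equivalently, the graph is defined by a first-order formula in polynomial inequalities with rational coefficients. The *similarities* are arbitrary functions $k_1,\dots,k_n:\mathcal X^2\to\mathbb R$. The weights are obtained by applying $F$ to their values on all ordered pairs from the two samples together. Real parameters enter as constant similarities.

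KMM is such a rule, with similarities $k,B,\epsilon$, if we select the minimizer of least Euclidean norm. On inputs where this does not specify a unique vector, we output zero. Some convention on ties is necessary, since for $k=0$ every feasible vector solves (1). For strictly positive definite kernels, all solutions give the same $R_\beta$.

Other pairwise rules include ridge-penalized KMM and nearest neighbour weighting in any metric. Selection among finitely many kernels by a semialgebraic criterion is also covered.

## 3 Matching in VC Dimension One

Let $\mathcal G$ be countable with VC dimension at most one, and fix $g_*\in\mathcal G$. Let $\mathcal C$ consist of all finite intersections of the sets $g\setminus g_*$ and $g_*\setminus g$, for $g\in\mathcal G$. It is countable and contains $\emptyset$. Choose any $\pi_C>0$ with $\sum_{C\in\mathcal C}\pi_C=1$, and set

$$
k(x,x')=\sum_{C\in\mathcal C}\pi_C\,1_C(x)1_C(x'). \tag{2}
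$$

The families $\mathcal C_x=\{C\in\mathcal C:x\in C\}$ are pairwise nested or disjoint. Indeed, suppose that $x,y$ both lie in $g\setminus g_*$, or both in $g_*\setminus g$. Then $g$ and $g_*$ realize the patterns $00$ and $11$ on $(x,y)$, so $\mathcal G$ misses $01$ or $10$. After possibly exchanging $x$ and $y$, every generating set containing $x$ therefore contains $y$. This property passes to intersections.

Denote the two empirical measures by $P_m$ and $P'_{m'}$, and put $\nu=\frac1m\sum_i\beta_i\delta_{x_i}-P'_{m'}$.

**Lemma 1** *With the kernel (2) and $\epsilon=B$, every solution of (1) satisfies*

$$
\sup_{C\in\mathcal C}|\nu(C)|\le\eta:=\sup_{C,C'\in\mathcal C}(P'_{m'}-BP_m)(C\setminus C').
$$

**Proof** The objective is $\sum_C\pi_C\nu(C)^2$. Let $\phi(x)=\sum_{C\in\mathcal C_x}\pi_C\nu(C)$. Call a training point *used* if $\beta_i>0$ and *unsaturated* if $\beta_i<B$. Optimality gives $\phi\le0$ at used points and $\phi\ge0$ at unsaturated points.

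Fix $C$. If it contains no used point, then $\nu(C)\le0\le\eta$. Otherwise choose a used $x\in C$ with $\mathcal C_x$ minimal. Remove from $\mathcal C_x$ all the nonempty families $\mathcal C_y\subsetneq\mathcal C_x$ with $y$ unsaturated. The maximal removed families are disjoint, and each contributes a nonnegative amount to $\phi(x)\le0$.

Some member of $\mathcal C_x$ remains. This is clear if at most one maximal family was removed. Otherwise, the intersection of members of two different maximal families remains. Hence some remaining $C'$ has $\nu(C')\le0$.

By minimality of $\mathcal C_x$, the set $C\setminus C'$ contains no used point. Any $y\in C'\setminus C$ has $\mathcal C_y\subsetneq\mathcal C_x$, so all training points in $C'\setminus C$ have weight $B$. Consequently

$$
\nu(C)=\nu(C')+\nu(C\setminus C')-\nu(C'\setminus C)\le(P'_{m'}-BP_m)(C'\setminus C)\le\eta.
$$

For the lower bound, if $C$ contains no unsaturated point, then $-\nu(C)=(P'_{m'}-BP_m)(C)\le\eta$. Otherwise repeat the argument with "used" and "unsaturated" exchanged. This yields $C'$ with $\nu(C')\ge0$, no used point in $C'\setminus C$, and no unsaturated point in $C\setminus C'$. The same identity gives $\nu(C)\ge-\eta$. ∎

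**Theorem 2** *Let $\mathcal G$ be countable with VC dimension at most one, and let $\Pr'\le B\Pr$. With the kernel (2) and $\epsilon=B$, any solution of (1) satisfies*

$$
\mathbf E\,\Delta(\beta)\le c\Big(\frac B{\sqrt m}+\frac1{\sqrt{m'}}\Big)
$$

*for an absolute constant $c$. The bound also holds with $|g-g'|$ in place of $g-g'$ in the definition of $\Delta$.*

**Proof** The class $\mathcal C$ shatters no pair, so the sets $C\setminus C'$ have at most $(s+1)^2$ traces on $s$ points. Their VC dimension is thus at most five. Let $\xi$ and $\xi'$ be the suprema of $|P_m-\Pr|$ and $|P'_{m'}-\Pr'|$ over these sets. The VC inequality [6] gives $\mathbf E\xi=O(m^{-1/2})$ and $\mathbf E\xi'=O(m'^{-1/2})$.

Since $\Pr'\le B\Pr$, we have $\eta\le B\xi+\xi'$. Lemma 1 then gives $|R_\beta[1_C]-R'[1_C]|\le B\xi+2\xi'$ for all $C\in\mathcal C$. Splitting $\mathcal X$ into $g_*$ and its complement expresses both $g-g'$ and $|g-g'|$ as linear combinations of such indicators, with coefficients of total absolute value at most eight. ∎

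The last assertion lets us build the kernel from a hypothesis class alone when the unknown labeling belongs to that class.

## 4 A Class of VC Dimension Two

Each hard instance will be a *pool* of $t$ points, divided into two colours. Training data come from the whole pool and test data from one colour. To prevent a kernel from storing the colours, we make every pair of points in a pool belong to many pools.

The colour classes themselves would then shatter triples. We repair this by ordering each pool and closing the colour classes under betweenness, the property that gives systems of unique shortest paths VC dimension two [1]. A finite group prevents accidental overlaps between the enlarged sets. Its construction adapts the Magnus embedding [11], and its role resembles that of the acyclic groups in [13].

### 4.1 Pools from a finite group

Fix $t\ge4$ and $L=2^\ell$ with $\ell\ge1$. The elements of $\{1,\dots,t\}$ are *levels*, and a *type* is a set of two levels. Take $\ell$ noncommuting variables of each type. In the free algebra over $\mathbb F_2$ on these variables, set a monomial to zero if it

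- has two adjacent variables of the same type,
- has $2t+2$ consecutive variables whose types share a level, or
- has degree greater than $4t+1$.

The result is a finite graded algebra, and the other monomials form a basis. Its elements with constant term $1$ form a finite group $\Gamma$.

Let $H_i$ be the subgroup of elements that involve only types containing $i$. For $e=\{i,j\}$, the group $H_e=H_i\cap H_j$ consists of the $L$ elements $1+\lambda$, where $\lambda$ is a linear form in the variables of type $e$.

For $u\in\Gamma$, define the points $z_i(u)=(i,uH_i)$ and the pool $A_u=\{z_1(u),\dots,z_t(u)\}$. We also refer to $u$ as a pool. For $i\in e$, the map $z_i$ is constant on each coset $uH_e$. With $M=|\Gamma|$, it follows that

$$
u\mapsto(z_i(u),z_j(u))\ \text{ takes at most } M/L \text{ values, for all levels } i,j. \tag{3}
$$

A *path* is a sequence $u_0,\dots,u_r$ with $0\le r\le2t$ and $u_l=u_{l-1}(1+\lambda_l)$. Here $\lambda_l$ is a nonzero linear form of type $e_l$, and consecutive types must differ. The path is a *bridge* from $z_i(u_0)$ to $z_j(u_r)$ if either $r=0$, or $i\notin e_1$ and $j\notin e_r$.

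**Lemma 3**

*(a) A path is determined by its endpoints. If $z_i(u_0)=z_i(u_r)$, then all its types contain $i$.*

*(b) Let $a\ne b$ be points at levels $i,j$. Two bridges from $a$ to $b$ either coincide, or both have length zero and lie in the same coset of $H_{\{i,j\}}$.*

**Proof** Write $\mathrm{top}(w)$ for the nonzero homogeneous part of $w$ of highest degree. For $w=u_0^{-1}u_r$ we have $\mathrm{top}(w)=\lambda_1\cdots\lambda_r$, since none of the monomials in this product vanishes. These monomials determine the support of each $\lambda_l$. Over $\mathbb F_2$, they therefore determine $\lambda_l$ itself. If $w\in H_i$, they involve only types containing $i$. This proves (a).

Next suppose that $h\in H_i$, $r\ge1$ and $i\notin e_1$. Concatenate a monomial of $\mathrm{top}(h)$ with one of $\mathrm{top}(w)$. Its degree is at most $(2t+1)+2t$, and the types at the junction differ. If a run of types with a common level crosses the junction, that level is some $i'\ne i$. The run then includes only one variable from $h$, since two would both have type $\{i,i'\}$. Its length is thus at most $2t+1$.

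No such concatenation vanishes, and different pairs of monomials give different concatenations. Hence $\mathrm{top}(hw)=\mathrm{top}(h)\mathrm{top}(w)$. The corresponding statement holds for multiplication on the right, and both are trivial when $r=0$.

Now take bridges $u_0,\dots,u_r$ and $u'_0,\dots,u'_{r'}$ from $a$ to $b$, with $w=u_0^{-1}u_r$ and $w'=(u'_0)^{-1}u'_{r'}$. Put $h=u_0^{-1}u'_0\in H_i$ and $h'=u_r^{-1}u'_{r'}\in H_j$. Then $hw'=wh'$, so

$$
\mathrm{top}(h)\,\mathrm{top}(w')=\mathrm{top}(w)\,\mathrm{top}(h').
$$

If $r\ge1$, the monomials on the right begin with a type avoiding $i$, which forces $h=1$. Then $r'\ge1$, and the monomials on the left end with a type avoiding $j$, which forces $h'=1$. The bridges coincide by (a). The case $r'\ge1$ is symmetric. If $r=r'=0$, then $i\ne j$ and $h=h'\in H_i\cap H_j$. ∎

### 4.2 Closing the colour classes

Fix arbitrary colourings $\sigma_u:\{1,\dots,t\}\to\{\pm1\}$, one for each pool. A point may have different colours in different pools.

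Call $(u,e)$ a *flag* if $\sigma_u$ is constant on $e$. For a flag, let $J(u,e)$ be the set of levels between $\min e$ and $\max e$, inclusive, that have this colour in $u$.

A *descent* from the flag $(u,e)$ is a path $u_0,\dots,u_r$ with $u_0\in uH_e$ such that, with $e_0=e$,

- $(u_l,e_l)$ is a flag for $0\le l\le r$, and
- $e_l\subseteq J(u_{l-1},e_{l-1})$ and $e_l\ne e_{l-1}$ for $1\le l\le r$.

The intervals spanned by the types shrink strictly, so $r\le t-2$. Prefixing the step from $u$ to $u_0$, when these differ, still gives a path. By Lemma 3(a), at most one descent from $(u,e)$ ends at any given pool $v$.

Define the *active levels* at $v$ to be $I(v)=J(u_r,e_r)$ if this descent exists, and $I(v)=\emptyset$ otherwise. Our sets are

$$
D(u,e)=\{z_i(v):v\in\Gamma,\ i\in I(v)\}.
$$

Flags $(u,e)$ and $(v,e)$ with $v\in uH_e$ have the same descents and give the same set.

A path is *active* if $e_l\subseteq I(u_{l-1})\cap I(u_l)$ for every step. For an *active bridge* from $z_i(u_0)$ to $z_j(u_r)$, we also require $i\in I(u_0)$ and $j\in I(u_r)$.

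**Lemma 4** *Let $D=D(u,e)$ have active levels $I$.*

*(a) Suppose that a type $f$ is contained in $I(v)$. Then $f\subseteq I(v')$ for every flag $(v',f)$ with $v'\in vH_f$. Moreover, $D(v,f)\subseteq D$.*

*(b) Any two pools with active levels are joined by an active path. Any two distinct points of $D$ are joined by an active bridge.*

**Proof** (a) Assume $v'\ne v$, and consider the descent ending at $v=u_r$. If $f\ne e_r$, append $v'$ to it. If $f=e_r$ and $r=0$, then $v'$ alone is a descent. If $f=e_r$ and $r\ge1$, then either $v'=u_{r-1}$, or we may replace $u_r$ by $v'$. In every case $f\subseteq I(v')$.

Each set of active levels is an interval within a colour class, so $f\subseteq I(v')$ implies $J(v',f)\subseteq I(v')$. Applying these two facts alternately along a descent from $(v,f)$ proves $D(v,f)\subseteq D$.

(b) Take the descents to the two pools. If they start at different pools, go back along the first, take one step of type $e$, and follow the second. Otherwise go back only to the end of their common initial segment, and then follow the second. If the two steps at the turning point have the same type, merge them into one step. The result is an active path of length at most $2t-3$.

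For points $a,b\in D$ at levels $i,j$, choose a shortest active path with $z_i(u_0)=a$, $i\in I(u_0)$, $z_j(u_r)=b$ and $j\in I(u_r)$. If $i\in e_1$ or $j\in e_r$, the corresponding step could be deleted. So the path is a bridge. ∎

### 4.3 VC dimension and traces

**Lemma 5** *Suppose that a set $Z$ of three points lies in some $D(u,e)$. Then $Z$ has two points $a,b$ such that every $D(u',e')$ containing $a,b$ contains $Z$. In particular, these sets shatter no triple.*

**Proof** Choose a flag $(u,e)$ with $Z\subseteq D(u,e)$, where $e=\{p,q\}$, $p<q$, and $q-p$ is minimal. We will find $a,b\in Z$ with the following property. If $D'=D(u',e')$ contains $a,b$, then its active levels satisfy

$$
e\subseteq I'(v)\quad\text{for some }v\in uH_e. \tag{4}
$$

Lemma 4(a) then gives $Z\subseteq D(u,e)\subseteq D'$.

For each point of $Z$, choose a shortest descent from $(u,e)$ that exhibits it as $z_i(u_r)$ with $i\in I(u_r)$. If $r\ge1$, minimality gives $i\notin e_r$, and hence $p<i<q$. A point at level $p$ or $q$ therefore has $r=0$, and its descent may start at any pool of $uH_e$ in which $e$ is monochromatic.

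*Case 1: two points $a,b$ at levels outside $e$ have different starting pools.* Reverse the descent of $a$, take a step of type $e$, and follow the descent of $b$. This is a bridge of positive length. By Lemmas 3(b) and 4(b), it is active for every $D'$ containing $a,b$. Its step of type $e$ gives (4).

*Case 2: all three descents can be taken to start at one pool $v$.* Define the *gate* of a point to be the first type of its descent. If the descent has length zero, the gate is the singleton containing the point's level. All gates lie in $J(v,e)$, and none equals $e$.

Let $f$ consist of the smallest and largest levels in the three gates. These levels differ, since the points of $Z$ are distinct. Each chosen descent is also a descent from $(v,f)$, after deleting its first pool if its first type is $f$. Thus $Z\subseteq D(v,f)$, and minimality forces $f=e$.

Some point $a$ therefore has $p$ in its gate, and some point $b$ has $q$ in its gate. As no gate equals $e$, we have $a\ne b$, the gate of $a$ avoids $q$, and the gate of $b$ avoids $p$.

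The reversed descent of $a$, followed by the descent of $b$, is thus a path through $v$. Its first type, if there is one, avoids the level of $a$. We saw this above when the descent of $a$ has positive length. Otherwise $a$ has level $p$, and the first type is the gate of $b$. The same reasoning applies at the other end, so the path is a bridge.

If this bridge has positive length, it is active for every $D'$ containing $a,b$. Both gates then lie in $I'(v)$, which gives (4). If it has length zero, Lemma 3(b) shows that an active bridge for $D'$ is a single pool of $vH_e$. The levels $p,q$ are active there, which again gives (4). ∎

The closure does not blur the colours within a pool.

**Lemma 6** *For each of our sets $D$, the trace $D\cap A_u$ is monochromatic under $\sigma_u$, or consists of one point of each colour. Every colour class of $A_u$ with at least two points is such a trace.*

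**Proof** First suppose $I(u)\ne\emptyset$. Let $z_i(u)\in D$, so that $z_i(u)=z_i(v)$ with $i\in I(v)$. Join $u$ to $v$ by an active path. By Lemma 3(a) all its types contain $i$, so $i\in I(u)$. Hence $D\cap A_u=\{z_i(u):i\in I(u)\}$, which is monochromatic. Taking $D=D(u,e)$, where $e$ consists of the extreme levels of a colour class, proves the last claim.

Now suppose that $D$ contains two points $z_i(u),z_j(u)$ of the same colour. The pool $u$ alone is a bridge between them. By Lemma 3(b), their active bridge is a single pool of $uH_{\{i,j\}}$. Lemma 4(a) gives $\{i,j\}\subseteq I(u)$, so the first paragraph applies. ∎

## 5 Risk Estimates

It remains to choose the colours. We use Warren's theorem [15] in the form given in [8].

**Theorem 7** *A list of $s\ge V$ real polynomials of degree at most $d$ in $V$ variables realizes at most $(22ds/V)^V$ sign vectors in $\{-,0,+\}^s$.*

Let $F$ be a pairwise rule with $n$ similarities. By quantifier elimination, for some $d\ge n$ there are $d$ polynomials of degree at most $d$ in the inputs of $F$ whose signs decide all the inequalities

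$$
\sum_i\tau_iF_i>0,\qquad \tau\in\{\pm1\}^m.
$$

We call $d$ a *complexity bound* for $F$. For a coloured pool, let $\Pr_u$ be uniform on $A_u$ and let $\Pr'_u$ be uniform on its positive points. We also write $\sigma_u(x)$ for the colour of $x\in A_u$.

**Lemma 8** *Let $0<\delta<1/2$, and let $t\ge4mm'/\delta$ be even. Consider any system of $M$ pools, each with $t$ distinct points, that satisfies (3) with $L$ dividing $M$. Suppose that*

$$
nt^2\log\big(22d^2t^{m+m'}L\big)<\delta^2L/2. \tag{5}
$$

*Then the pools can be coloured, with $t/2$ points of each colour in each pool, so that for every choice of similarities the weights of $F$ satisfy*

$$
\frac1M\sum_u\mathbf P_u\Big\{\sum_i\beta_i\sigma_u(x_i)>0\Big\}\le\frac12+\delta. \tag{6}
$$

*Here $\mathbf P_u$ refers to samples from $\Pr_u$ and $\Pr'_u$.*

**Proof** A choice of similarities defines a *table* of bits $T(u,\mathbf i,\mathbf j,\tau)$. The vectors $\mathbf i$ and $\mathbf j$ list the levels of $m$ training and $m'$ test points in the pool $u$. The bit records whether the resulting weights satisfy $\sum_i\beta_i\tau_i>0$. The set of possible tables does not depend on the colours.

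By (3), a table depends on at most $V=nt^2M/L$ similarity values. It is determined by the signs of $dt^{m+m'}M\ge V$ polynomials in these values, each of degree at most $d$. Theorem 7 and (5) show that there are fewer than $\exp(\delta^2M/2)$ tables.

Group the levels into couples $\{2j-1,2j\}$. Independently for each pool and each couple, colour a uniformly chosen member positive and the other negative. Fix a table, and let $p_u$ be the probability in (6) for this table. It depends only on $\sigma_u$, so the $p_u$ are independent variables in $[0,1]$.

Draw the colours and the samples jointly. With probability at least $1-2mm'/t$, no training level shares a couple with a test level. Condition on any such $(\mathbf i,\mathbf j)$. The couples not visited by the test sample still have independent uniform colourings, so the vector $\tau$ of training colours has the same law as $-\tau$. The table cannot have bit one at both $\tau$ and $-\tau$. Hence

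$$
\mathbf Ep_u\le\frac12+\frac{2mm'}t\le\frac12+\frac\delta2.
$$

By Hoeffding's inequality, (6) fails for this table with probability at most $\exp(-\delta^2M/2)$. A union bound over the tables completes the proof. ∎

Combining the counting argument with the construction gives the main result.

**Theorem 9** *There is a countable class $\mathcal G$ of VC dimension two on a countable domain with the following property. Take any $m,m'\ge1$, any $0<\delta<1/2$, any pairwise rule, and any similarities. Then there are distributions with $\Pr'\le2\Pr$ and losses $g_0,g_1\in\mathcal G$ such that*

$$
R'[g_0]=0,\qquad R'[g_1]=1,\qquad \mathbf P\big\{R_\beta[g_0]\ge R_\beta[g_1]\big\}\ge\frac12-\delta. \tag{7}
$$

*On this event $\Delta(\beta)\ge1$. If the weights are nonnegative, then on this event some minimizer of $R_\beta$ over $\mathcal G$ has test risk at least $1-\delta$. The conclusions also hold for random similarities independent of the samples.*

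*In particular, they hold for least-norm KMM with any kernel, cap and tolerance.*

**Proof** There are countably many pairwise rules, and it suffices to treat rational $\delta$. For each rule and $\delta$, choose $t$ as in Lemma 8, and then choose $L=2^\ell$ large enough for (5). Colour the pools of Section 4.1 by Lemma 8, and form the sets $D(u,e)$.

Let $\mathcal X$ be the disjoint union of these finite domains. Give every point the label $1$, and use the indicators of all the sets $D(u,e)$ as classifiers. Their losses $1-1_{D(u,e)}$ form $\mathcal G$. A triple contained in one of the sets lies in a single component, so Lemma 5 shows that the VC dimension is at most two.

Given the rule and its similarities, consider the component built for that rule and $\delta$. By (6), some pool $u$ satisfies

$$
\mathbf P_u\Big\{\sum_i\beta_i\sigma_u(x_i)\le0\Big\}\ge\frac12-\delta.
$$

For random similarities, average (6) before choosing $u$. Take $\Pr=\Pr_u$ and $\Pr'=\Pr'_u$.

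By Lemma 6, there are classifiers whose traces on $A_u$ are its positive half and its negative half. Let $g_0$ and $g_1$ be their respective losses. Then $g_1-g_0=\sigma_u$ on $A_u$. This proves (7) and the bound on $\Delta$. By Theorem 2, the VC dimension cannot be less than two.

Finally, suppose that the weights are nonnegative. On the event in (7), no subset of the positive half has more weight than the negative half. By Lemma 6, some trace of maximal weight therefore contains at most one positive point. The corresponding classifier minimizes $R_\beta$ and has test risk at least $1-2/t\ge1-\delta$. ∎

The constant $1/2$ in (7) is optimal for pairwise rules. When $\Pr'\le2\Pr$, putting all weight on $x_1$ ranks any such $g_0,g_1$ correctly with probability at least $1/2$. In this worst case, a sample of any size is thus no more useful than one training point.

The groups above are very large. One more unit of VC dimension allows small examples.

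**Corollary 10** *For all $m,m'\ge1$ and $0<\delta<1/2$, there is a class of VC dimension at most three such that, for least-norm KMM with any kernel, cap and tolerance, (7) holds for some distributions with $\Pr'\le2\Pr$ and some $g_0,g_1$ in the class. The class and its domain have at most $((m+m')/\delta)^c$ elements, where $c$ is an absolute constant.*

**Proof** KMM is defined by a formula with a bounded number of quantifier blocks. It involves polynomially many variables and polynomials, all of bounded degree. For such formulas, quantifier elimination produces polynomials whose number and degrees are at most exponential in a polynomial of $m+m'$ [14]. Thus KMM has a complexity bound with $\log d\le(m+m')^{O(1)}$.

Take the smallest admissible $t$ in Lemma 8. There is then a prime $L\ge t$, polynomial in $(m+m')/\delta$, that satisfies (5). Index the pools by the $M=L^3$ polynomials $u$ of degree at most two over $\mathbb F_L$, and put $z_i(u)=(i,u(i))$. Property (3) holds.

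Colour the pools by Lemma 8, and use the colour classes themselves as classifiers. Two distinct colour classes share at most two points, so no four points are shattered. There are $tL$ points and $2L^3$ classifiers, and (7) follows as before. ∎

## 6 Discussion

For countable classes of binary losses, the RKHS assumption of [9] can be replaced by VC dimension one, provided that we drop the normalization constraint and estimate risk differences. It cannot be replaced by VC dimension two. The obstacle is not statistical, since discrepancy minimization succeeds on the same class from the same data. It is that no table of pairwise values can convey the class to a semialgebraic rule.

The lower bound has two limits. First, it concerns uniform guarantees, and the hard distributions depend on the kernel and the sample sizes. Dependence on the sample sizes is unavoidable: on a countable domain, unnormalized KMM with the kernel $1\{x=x'\}$ is consistent for every fixed pair with $\Pr'\le B\Pr$. Second, it does not cover kernels tailored to $\Pr$, or learned from the sample by procedures other than pairwise rules.

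Our class is also constructed for the purpose. We do not know whether a familiar class, such as halfplanes, defeats every fixed kernel.
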